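# The Optimal Contraction Exponent of Probabilistic Meshless Methods on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic meshless method conditions a Gaussian prior on a differential equation at finitely many points. Consider a prior with native space $H^s$ on a closed $d$-manifold and an operator of order $l$ that is stable in the maximum norm. Pavesi, Jaquier and Candelieri bound the posterior standard deviation by $Ch^{t-d/2}$, where $h$ is the fill distance and $t=s-l$. This is the classical rate of symmetric collocation, and we determine how far it can be improved under the same hypotheses. For all $d\ge2$ and $l\ge2$, the best exponent is
$$
\alpha=t-\frac d2+\min\Bigl\{1,\ \frac{d+t/l}{2(t+1)}\Bigr\}.
$$
First, we prove the rate $h^\alpha$ for every stable operator with real smooth coefficients and every collocation set. The classical rate is therefore never attained. Second, for every closed manifold and every $\epsilon>0$, we construct a stable operator for which, on quasi-uniform points, every method has worst-case error at least $ch^{\alpha+\epsilon}$ throughout a fixed open set. Finally, we carry the exponent over to the posterior mean computed with a graph kernel and generalized finite differences.

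**Keywords:** probabilistic numerics, symmetric collocation, sampling inequalities, lower bounds, equations of mixed type

## 1 Introduction

Many solvers for a linear partial differential equation
$$
\mathcal Lu=f
$$
see the forcing term only through its values on a finite set $Z$. Symmetric collocation returns the function of least norm in a reproducing kernel Hilbert space that matches these values (Franke and Schaback, 1998; Wendland, 2004, Chapter 16). This function is also the mean of a conditioned Gaussian process. The *probabilistic meshless method* (PMM) of Cockayne et al. (2017) reports it together with the posterior standard deviation $\sigma(x)$. Since $\sigma(x)$ is the smallest worst-case error achievable from the data, its decay limits every method that uses them.

The usual bound on $\sigma$ has two steps. A sampling inequality bounds the maximum norm of the residual by $h^{s-l-d/2}$, and a stability estimate $\|u\|_\infty\le C\|\mathcal Lu\|_\infty$ transfers this bound to the solution. The argument appears in Wendland (2004) and Giesl and Wendland (2007), and maximum norm stability remains the standard hypothesis in recent work (Haasdonk et al., 2026; Avesani et al., 2026). Faster rates are known when stability is assumed in Sobolev norms, as elliptic regularity provides (Batlle et al., 2023). For plain interpolation, sharp inverse theorems are also available (Wenzel, 2026). We know of no result identifying the rate that maximum norm stability implies.

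The closest work is that of Pavesi et al. (2026), who extend PMMs to manifolds given by point clouds. Their Theorem 3 splits the error of the posterior mean into a collocation term and a discretization term. The collocation term $h^{s-l-d/2}$ comes from the last lemma of their Appendix C. That lemma allows any smooth, maximum norm stable operator on a closed manifold, without ellipticity. We ask for the best exponent in this lemma.

We answer the question for all $d\ge2$ and $l\ge2$. First, we show that the exponent can always be increased, by more than $1/(2l)$. The classical argument treats the Green's measure of $\mathcal L$ as an arbitrary finite measure, whereas the adjoint equation forces it to have $L^2$-dimension at least $1/l$ wherever the principal part is nonzero. Second, we construct operators showing that the new exponent cannot be increased further. For second-order equations on surfaces, the example is locally
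$$
\bigl(r+\tfrac12x_1\partial_1+x_2\partial_2\bigr)(1+\partial_2)-\partial_1^2,\qquad r>0\ \text{small}. \tag{1}
$$

Two ideas are borrowed from harmonic analysis. The upper bound uses the short-time parametrix of Hörmander (1968), in the spirit of the quasimode estimates of Koch et al. (2007). The stability of the examples uses the sector decomposition of Seeger et al. (1991). Dimension bounds of a different kind for measures satisfying a differential constraint are due to Arroyo-Rabasa et al. (2019).

Section 2 recalls the method and the standard tools. Section 3 states the upper and lower bounds, and Section 4 applies them to the discretized method. The two main proofs occupy Appendices A and B.

## 2 Background

### 2.1 Probabilistic meshless methods

Let $k$ be a covariance kernel on a manifold $M$, with reproducing kernel Hilbert space $H_k$. Let $Z=\{z_1,\dots,z_{N_c}\}$ be the collocation set, and let $h=\sup_{x\in M}\operatorname{dist}(x,Z)$ be its geodesic fill distance. The data are $y_j=\mathcal Lu_0(z_j)$, where $u_0\in H_k$ is the solution. With $v_j(x)=\mathcal L_yk(x,z_j)$ and $A_{ij}=\mathcal L_x\mathcal L_yk(z_i,z_j)$, the posterior mean and variance are
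$$
\mu(x)=v(x)^\top A^{-1}y,\qquad \sigma(x)^2=k(x,x)-v(x)^\top A^{-1}v(x),
$$
with a pseudoinverse if $A$ is singular. Orthogonal projection in $H_k$ gives $|\mu(x)-u_0(x)|\le\sigma(x)\|u_0\|_{H_k}$ and
$$
\sigma(x)=\sup\bigl\{|u(x)|:\ \|u\|_{H_k}\le1,\ \mathcal Lu=0\text{ on }Z\bigr\}. \tag{2}
$$
The functions $u$ and $-u$ in (2) produce the same data. Hence no method, linear or not, has worst-case error below $\sigma(x)$ on the unit ball of $H_k$.

### 2.2 Sampling inequalities and oscillatory integrals

We use three standard facts. The first concerns sampling. For each integer $n$ there is $c_n>0$, depending also on $d$, with the following property. Let $Q\subset\mathbb R^d$ be a cube or ball of diameter $D$, each point of which lies within $c_nD$ of a finite set $Y$. Then every polynomial $\pi$ of degree at most $n$ satisfies
$$
\|\pi\|_{L^\infty(Q)}\le2\max_{Y\cap Q}|\pi| \tag{3}
$$
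(Wendland, 2004, Chapter 3). If $n\ge t>d/2$, combining (3) with the Bramble–Hilbert lemma (Dupont and Scott, 1980) and the Sobolev embedding gives
$$
\|g\|_{L^\infty(Q)}\le CD^{t-d/2}|g|_{H^t(Q)}+2\max_{Y\cap Q}|g|. \tag{4}
$$

The second is van der Corput's lemma (Stein, 1993, Chapter VIII). If $l\ge2$ and $\Phi$ is real with $|\Phi^{(l)}|\ge\lambda$ on an interval $I$, then
$$
\Bigl|\int_Ie^{i\Phi}b\Bigr|\le C_l\lambda^{-1/l}\bigl(\|b\|_{L^\infty(I)}+\|b'\|_{L^1(I)}\bigr). \tag{5}
$$

The third concerns the Wiener norm $\|g\|_{\mathcal W}=\|\mathcal F^{-1}g\|_{L^1(\mathbb R^2)}$. It is submultiplicative, and it is invariant under invertible linear substitutions and under multiplication by $e^{ix\cdot\xi}$. It satisfies the Carlson–Beurling inequality
$$
\|g\|_{\mathcal W}\le C\|g\|_{L^2}^{1/2}\|g\|_{H^2}^{1/2}. \tag{6}
$$

## 3 Contraction of the posterior variance

We work under the following assumptions.

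**Assumption 1 (Geometry).** $M$ is a smooth closed Riemannian manifold of dimension $d\ge2$.

**Assumption 2 (Operator).** $\mathcal L$ is a scalar differential operator of order at most $l$, where $l\ge2$, with real smooth coefficients.

**Assumption 3 (Prior).** $H_k=H^s(M)$ with equivalent norms, and $t:=s-l>d/2$.

**Assumption 4 (Stability).** $\|u\|_{L^\infty(M)}\le C_{\rm st}\|\mathcal Lu\|_{L^\infty(M)}$ for all $u\in H_k$.

For $d,l\ge2$, these are the hypotheses of the variance lemma of Pavesi et al. (2026), with their condition $t>d/2+1$ relaxed. Assumption 3 covers Matérn priors and makes $\mathcal Lu$ continuous. The operator may change type, and its principal part may vanish on an arbitrary closed set. Define
$$
\kappa=\frac{d-1/l}{2},\qquad \alpha_1=t-\frac{\kappa t}{t+1},\qquad \alpha_2=t+1-\frac d2,\qquad \alpha=\min\{\alpha_1,\alpha_2\}.
$$
This is the exponent displayed in the abstract. It equals $\alpha_1$ whenever $d\le4l$ or $t\ge d$.

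### 3.1 The upper bound

**Theorem 1 (Contraction for every stable operator).** *Under Assumptions 1–4, there is a constant $C$ such that, for every nonempty finite $Z\subset M$ and every $u\in H_k$,*
$$
\|u\|_{L^\infty(M)}\le Ch^\alpha\|u\|_{H_k}+C\max_Z|\mathcal Lu|. \tag{7}
$$
*In particular, $\sup_M\sigma\le Ch^\alpha$.*

Appendix A contains the proof. The exponent $\alpha_1$ comes from regions where the principal part is nonzero. There, frequencies of the residual below $R$ contribute at most $h^tR^\kappa$. Frequencies above $R$ contribute only through a commutator, of size $R^{\kappa-t-1}$. The two terms balance at $R=h^{-t/(t+1)}$. The exponent $\alpha_2$ comes from the zeros of the principal part.

### 3.2 The lower bound

**Theorem 2 (Optimality of the exponent).** *Let $l\ge2$, let $M$ and $k$ satisfy Assumptions 1 and 3, and let $\epsilon>0$. There are an operator $\mathcal L$ of order $l$ satisfying Assumptions 2 and 4, a nonempty open set $U\subset M$, and constants $c,q_0>0$ with the following property. If $0<q\le q_0$ and the points of $Z$ are at mutual distance at least $q$, then some $u\in C^\infty(M)$ satisfies*
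$$
\|u\|_{H_k}=1,\qquad \mathcal Lu=0\ \text{ on }Z,\qquad u\ge cq^{\alpha+\epsilon}\ \text{ on }U.
$$
*In particular, $\inf_U\sigma\ge cq^{\alpha+\epsilon}$.*

The construction is in Appendix B. For quasi-uniform sets one can take $q\asymp h$, so no exponent larger than $\alpha$ is possible in Theorem 1, on any manifold. Because $U$ does not depend on $Z$, the same lower bound holds for the $L^1$ error and for estimating the average of the solution over $U$.

For $d=l=2$, the operator agrees with (1) near one point. It is elliptic below the parabola $x_2=-x_1^2/16$ and hyperbolic above it, and its characteristic direction at the origin is tangent to the parabola. This geometry also occurs in the cold plasma model (Otway, 2003).

As an illustration, take $d=l=2$ and $s=13/2$, the values used by Pavesi et al. on the sphere and the torus. Their exponent is $7/2$, and the optimal exponent under their hypotheses is $171/44\approx3.886$. For elliptic operators, such as those in their experiments, the known Sobolev route $\|u\|_\infty\le C\|u\|_{H^2}\le C\|\mathcal Lu\|_{L^2}$ gives the larger exponent $t=9/2$.

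## 4 Error bounds for the posterior mean

On a point cloud $X\supseteq Z$ of size $N$, Pavesi et al. replace $k$ by a positive semidefinite matrix $\tilde k$ with entrywise error at most $\eta$. They replace $u\mapsto\mathcal Lu|_Z$ by a matrix $L\in\mathbb R^{N_c\times N}$, built from stencils of degree $p\ge l$ and radius $\varrho\le1$. For admissible radii, their Appendix B proves
$$
\|Le\|_\infty\le C\varrho^{-l}\|e\|_\infty,\qquad \bigl\|L(w|_X)-\mathcal Lw|_Z\bigr\|_\infty\le C\varrho^{p+1-l}\|w\|_{C^{p+1}}. \tag{8}
$$
When $\tilde A=L\tilde kL^\top$ is invertible, the posterior mean is $\tilde\mu=\tilde kL^\top\tilde A^{-1}y$.

Their Theorem 3 is stated in terms of $\sigma$, so Theorem 1 immediately improves its collocation term to $h^\alpha$. The residual term in (7) gives a second bound, in which their Lebesgue constant is replaced by the computable number $\mathcal Q=(y^\top\tilde A^{-1}y)^{1/2}$.

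**Theorem 3 (Error of the discretized posterior mean).** *Suppose that Assumptions 1–4 and (8) hold, that $s>p+1+d/2$, and that $\tilde A$ is invertible. Then*
$$
\max_X|\tilde\mu-u_0|\le Ch^\alpha\bigl(\|u_0\|_{H_k}+\mathcal Q\bigr)+C\bigl(\varrho^{p+1-l}+\eta^{1/2}\varrho^{-l}\bigr)\mathcal Q .
$$
*The exponent $\alpha$ cannot be increased.*

*Proof.* Write $k_X=k(X,X)$. For every $c\in\mathbb R^N$, the Cauchy–Schwarz inequality for $\tilde k$ gives
$$
|c^\top\tilde\mu|\le\mathcal Q\,(c^\top\tilde kc)^{1/2}\le\mathcal Q\,(c^\top k_Xc)^{1/2}+\mathcal Q\,\eta^{1/2}\|c\|_1 .
$$
The right-hand side is the support function of the compact convex set
$$
\bigl\{w|_X+e:\ \|w\|_{H_k}\le\mathcal Q,\ \|e\|_\infty\le\mathcal Q\eta^{1/2}\bigr\}.
$$
Hence $\tilde\mu=w|_X+e$ for such a pair. Since $L\tilde\mu=y$, the estimates (8) and the embedding $H^s\subset C^{p+1}$ give
$$
\max_Z|\mathcal L(w-u_0)|\le C\bigl(\varrho^{p+1-l}+\eta^{1/2}\varrho^{-l}\bigr)\mathcal Q.
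$$
Applying (7) to $w-u_0$ and adding $\|e\|_\infty$ proves the bound.

For optimality, take $\mathcal L$ and $u_0=u$ from Theorem 2, with $Z$ quasi-uniform. Then $y=0$, so $\tilde\mu=0$ and $\mathcal Q=0$, while the error is at least $ch^{\alpha+\epsilon}$ at every node in $U$. ∎

For fixed $Z$ with $A$ invertible, convergence of $\tilde A$ to $A$ implies $\limsup\mathcal Q\le\|u_0\|_{H_k}$. We do not claim a bound on $\mathcal Q$ that is uniform in $Z$.

## 5 Conclusions

For operators of order at least two in dimension at least two, maximum norm stability implies posterior contraction with exponent $\alpha$, and in general with no larger exponent. This exponent is strictly above the classical $t-d/2$ and strictly below $t$. The upper bound holds for every collocation set. The lower bound holds for every quasi-uniform set and every method that uses the same data.

The results have two limitations. First, the operator in Theorem 2 depends on $\epsilon$, and we do not know whether a single operator attains $h^\alpha$. Second, the rates are expressed through the fill distance, so they do not determine the best rate in $N_c$ when points may cluster according to the operator.

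## Appendix A. The upper bound

We first work in $\mathbb R^d$, where $\mathsf B_j$ denotes the ball of radius $j$ centred at the origin. Let $\mathcal L=\sum_{|\beta|\le l}a_\beta\partial^\beta$ have real coefficients that are bounded together with all their derivatives. Put $\mathfrak p(x,\xi)=\sum_{|\beta|=l}a_\beta(x)\xi^\beta$ and assume
$$
\max_{|\xi|=1}|\mathfrak p(x,\xi)|\ge c_0>0\qquad\text{for }x\in\mathsf B_2. \tag{9}
$$
Let $\nu$ be a signed measure on $\mathsf B_2$ such that
$$
|\nu|(\mathsf B_2)\le1,\qquad |\langle\nu,\mathcal L\varphi\rangle|\le\|\varphi\|_\infty\quad\text{for }\varphi\in C_c^\infty(\mathsf B_2). \tag{10}
$$
The constants in the next two lemmas depend only on $d,l,s,c_0$ and on bounds for the derivatives of the coefficients and cutoffs. The first lemma improves the exponent $d/2$, which is valid for any finite measure, to $\kappa$.

**Lemma 4.** *For $F\in C_c^\infty(\mathsf B_1)$ and $R\ge1$,*
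$$
|\langle\nu,F\rangle|\le CR^\kappa\bigl(\|F\|_{L^2}+R^{-t-1}\|F\|_{H^{t+1}}\bigr).
$$

*Proof.* Fix $\chi_0\in C_c^\infty(\mathsf B_2)$ equal to one on $\mathsf B_1$. It suffices to prove
$$
|\langle\nu,\chi_0F\rangle|\le CR^\kappa\|F\|_{L^2}\qquad\text{if }F\in L^2(\mathbb R^d),\ \operatorname{supp}\hat F\subset\{|\xi|\le R\}. \tag{11}
$$
Indeed, a general $F$ splits into the frequency ranges $|\xi|\le R$ and $2^{j-1}R<|\xi|\le2^jR$ for $j\ge1$, and the resulting bounds are summable because $\kappa<t+1$. For $F$ as in (11), write
$$
F(x)=\int_{|\xi|\le1}e^{iRx\cdot\xi}\,\mathsf F(\xi)\,d\xi,\qquad \|\mathsf F\|_{L^2}\le CR^{d/2}\|F\|_{L^2}.
$$

*Step 1: a decomposition of $\chi_0F$.* Since $\mathfrak p$ is real, the Hamilton–Jacobi equation
$$
\partial_\tau\phi=\mathfrak p(x,\nabla_x\phi),\qquad \phi(0,x,\xi)=x\cdot\xi
$$
has a real smooth solution for $0\le\tau\le\tau_0$, $x\in\mathsf B_2$ and $|\xi|\le1$. The time $\tau_0$ and the bounds on the derivatives of $\phi$ are uniform. For an amplitude $b(\tau,x,\xi)$, set
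$$
T_bF(x)=\int_{|\xi|\le1}\int_0^{\tau_0}e^{iR\phi}\,b\,d\tau\ \mathsf F(\xi)\,d\xi .
$$
By the Leibniz rule,
$$
\mathcal L(\chi_0e^{iR\phi})=(iR)^l\bigl(\chi_0\,\mathfrak p(x,\nabla_x\phi)+R^{-1}b_*\bigr)e^{iR\phi},
$$
where $b_*$ and its derivatives are bounded uniformly in $R\ge1$. Therefore
$$
\chi_0\,\partial_\tau e^{iR\phi}=(iR)^{1-l}\mathcal L(\chi_0e^{iR\phi})-ib_*e^{iR\phi}.
$$
Multiply by $1-\tau/\tau_0$, integrate by parts in $\tau$, and integrate against $\mathsf F$. This gives
$$
\chi_0F=T_{b_0}F-(iR)^{1-l}\mathcal L\,T_{b_1}F,
$$
with $b_0=\chi_0/\tau_0+i(1-\tau/\tau_0)b_*$ and $b_1=(1-\tau/\tau_0)\chi_0$. As $T_{b_1}F\in C_c^\infty(\mathsf B_2)$, condition (10) yields
$$
|\langle\nu,\chi_0F\rangle|\le C\bigl(\|T_{b_0}F\|_\infty+\|T_{b_1}F\|_\infty\bigr).
$$

*Step 2: a pointwise bound.* Fix $x\in\mathsf B_2$ and a unit vector $e$ with $|\mathfrak p(x,e)|\ge c_0$. Differentiating in $\xi$ along $e$ gives
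$$
\partial_e^l\partial_\tau\phi=l!\,\mathfrak p(x,e)+O(\tau).
$$
If $\tau_0$ is small enough, it follows that $|\partial_e^l(\phi(\tau)-\phi(\tau'))|\ge c_0|\tau-\tau'|$. Expand the square below and apply (5) on the chords of the unit ball parallel to $e$. For $b\in\{b_0,b_1\}$ we obtain
$$
\int_{|\xi|\le1}\Bigl|\int_0^{\tau_0}e^{iR\phi}b\,d\tau\Bigr|^2d\xi\le C\int_0^{\tau_0}\!\!\int_0^{\tau_0}\bigl(R|\tau-\tau'|\bigr)^{-1/l}d\tau\,d\tau'\le CR^{-1/l},
$$
since $l\ge2$. The Cauchy–Schwarz inequality now gives $|T_bF(x)|\le CR^{d/2-1/(2l)}\|F\|_{L^2}$, which proves (11). ∎

The next lemma is the local form of Theorem 1.

**Lemma 5.** *Let $\chi\in C_c^\infty(\mathsf B_1)$ and $g=\mathcal Lw+g_0$, where $w,g_0\in C_c^\infty(\mathbb R^d)$ and $\|w\|_{H^s}+\|g_0\|_{H^{t+1}}\le K$. Suppose that every point of $\mathsf B_3$ lies within $\varepsilon\le\varepsilon_0(d,t)$ of a finite set $Y$. Then*
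$$
|\langle\nu,\chi g\rangle|\le C\varepsilon^{\alpha_1}K+C\max_Y|g|. \tag{12}
$$

*Proof.* Let $S_R$ be the Fourier multiplier $\beta(\xi/R)$, where $R\ge1$ and $\beta\in C_c^\infty(\mathbb R^d)$ is even and equals one near the origin.

*Step 1: low frequencies.* We have $\|g\|_\infty\le C\|g\|_{H^t}\le CK$. Cover $\mathsf B_2$ by nonoverlapping cubes $Q\subset\mathsf B_3$ whose side is a large fixed multiple of $\varepsilon$, and apply (4) on each. Since $\sum_Q|g|_{H^t(Q)}^2\le C\|g\|_{H^t}^2$, we can write $g=g_1+g_2+g_3$ with
$$
\|g_1\|_\infty\le2\max_Y|g|,\qquad \|g_2\|_{L^2}\le C\varepsilon^tK,\qquad g_3=g\,\mathbf 1_{\mathbb R^d\setminus\mathsf B_2}.
$$
The kernel of $S_R$ is bounded in $L^1$ and decays rapidly at scale $1/R$. Hence $\|S_Rg_1\|_\infty\le C\max_Y|g|$ and $\|\chi S_Rg_3\|_\infty\le CR^{-t-1}K$. Applying Lemma 4 to $\chi S_Rg_2$, we get
$$
|\langle\nu,\chi S_Rg\rangle|\le C\bigl(R^\kappa\varepsilon^t+R^{-t-1}\bigr)K+C\max_Y|g|.
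$$

*Step 2: high frequencies.* Put $J=\chi(1-S_R)$. Then
$$
Jg=\mathcal L(Jw)+F,\qquad F=[J,\mathcal L]w+Jg_0\in C_c^\infty(\mathsf B_1).
$$
For each $\theta\ge0$, the symbol of $R^\theta J$ is bounded in $S^\theta_{1,0}$ uniformly in $R$. By the symbol calculus (Stein, 1993, Chapter VI), $R^\theta[J,\mathcal L]$ is uniformly of order $l-1+\theta$. Taking $\theta=t+1$ and $\theta=0$ gives
$$
\|F\|_{L^2}\le CR^{-t-1}K,\qquad \|F\|_{H^{t+1}}\le CK.
$$
Lemma 4 yields $|\langle\nu,F\rangle|\le CR^{\kappa-t-1}K$. Moreover, by (10),
$$
|\langle\nu,\mathcal L(Jw)\rangle|\le\|Jw\|_\infty\le CR^{d/2-s}K\le CR^{\kappa-t-1}K,
$$
where the last inequality uses $l-1\ge1/(2l)$.

*Step 3: conclusion.* Add the two bounds and choose $R=\varepsilon^{-t/(t+1)}$. ∎

*Proof of Theorem 1.* By density and homogeneity we may take $u$ smooth with $\|u\|_{H^s}=1$. We may also take $h$ small, since otherwise (7) follows from the Sobolev embedding. Put $e_Z=\max_Z|\mathcal Lu|$ and fix $x_*\in M$. By Assumption 4 and the Hahn–Banach theorem, there is a signed measure $G$ with
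$$
|G|(M)\le C_{\rm st},\qquad \varphi(x_*)=\langle G,\mathcal L\varphi\rangle\quad\text{for all }\varphi\in C^\infty(M).
$$

*Step 1: a covering adapted to the principal part.* Let $\mathfrak v(x)$ be the maximum of $|\mathfrak p(x,\xi)|$ over unit covectors. This function is Lipschitz. Set
$$
\rho(x)=c_1\mathfrak v(x)+C_1h,
$$
with $c_1$ small and $C_1$ large. For small $h$, the function $\rho$ is $\frac1{100}$-Lipschitz, and $10\rho$ is less than both one and the injectivity radius.

Take a maximal disjoint family of balls $B(x_i,\rho_i/5)$, where $\rho_i=\rho(x_i)$. The balls $B(x_i,\rho_i/2)$ cover $M$, and the balls $B_i=B(x_i,2\rho_i)$ have bounded overlap. Choose a partition of unity $\chi_i\in C_c^\infty(B(x_i,\rho_i))$ whose derivatives of order $j$ are $O(\rho_i^{-j})$. The numbers $m_i=|G|(B_i)+\mathbf 1_{B_i}(x_*)$ satisfy $\sum_im_i\le C$.

Fix $i$ with $m_i>0$, write $\rho=\rho_i$, and use the chart $y\mapsto\exp_{x_i}(\rho y)$ on $\mathsf B_5$. Fix $\chi_*\in C_c^\infty(\mathsf B_5)$ equal to one on $\mathsf B_4$, and let $\mathcal L_i=\chi_*\rho^{l-1}\mathcal L$ in this chart. Since $\mathfrak v\le C\rho$ on $B(x_i,5\rho)$, the coefficients of $\mathcal L_i$ and all their derivatives are bounded uniformly in $i$ and $h$. The measure $\nu=m_i^{-1}G|_{B_i}$ satisfies (10) for $\mathcal L_i$. If $\rho\ge2C_1h$, then $c_1\mathfrak v\ge\rho/4$ on $B_i$, so (9) holds uniformly as well.

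Let $Y$ be the image of $Z\cap B(x_i,4\rho)$ in the chart. Every point of $\mathsf B_3$ lies within $\varepsilon=C_Mh/\rho\le C_M/C_1$ of $Y$, where $C_M$ depends only on $M$.

*Step 2: the rescaled residual.* Write $u=u'+u''$, where $u'$ is the projection onto the Laplace eigenvalues at most $\rho^{-2}$. Then $\|u''\|_{L^2}\le C\rho^s$ and $\|u''\|_{H^s}\le C$. Thus $w=\chi_*u''$, read in the chart, satisfies
$$
\|w\|_{H^s}\le C\rho^{s-d/2}.
$$
For integers $j\ge s$, Agmon's inequality gives
$$
\|u'\|_{C^j(M)}\le C\|u'\|_{H^j}^{1/2}\|u'\|_{H^{j+d}}^{1/2}\le C\rho^{s-j-d/2}.
$$
Fix an integer $n\ge s$. The coefficients of order $l$ of $\mathcal L$ are $O(\rho)$ on $B(x_i,5\rho)$. Hence the $y$-derivatives of order $n$ of $\rho^{l-1}\mathcal Lu'$ are bounded on $\mathsf B_5$ by
$$
C\rho^{l-1+n}\bigl(\rho\|u'\|_{C^{n+l}}+\|u'\|_{C^{n+l-1}}\bigr)\le C\rho^{s-d/2}.
$$
So $\rho^{l-1}\mathcal Lu'$ differs from a polynomial $\pi$ of degree less than $n$ by $O(\rho^{s-d/2})$ in $C^n(\mathsf B_5)$.

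On $Y$ we have $\rho^{l-1}\mathcal Lu'=\rho^{l-1}\mathcal Lu-\mathcal L_iw$, and $\|\mathcal L_iw\|_\infty\le C\|w\|_{H^s}$. Therefore $|\pi|\le C(\rho^{s-d/2}+\rho^{l-1}e_Z)$ on $Y$. If $C_1$ is large, (3) gives the same bound for the coefficients of $\pi$. Setting $g_0=\mathcal L_iu'$, we conclude that
$$
\|w\|_{H^s}+\|g_0\|_{H^{t+1}}\le K:=C\bigl(\rho^{s-d/2}+\rho^{l-1}e_Z\bigr).
$$
The function $g=\mathcal L_iw+g_0$ equals $\rho^{l-1}\mathcal Lu$ on $\mathsf B_4$.

*Step 3: summation.* If $\rho\ge2C_1h$, Lemma 5 gives (12) with $\chi=\chi_i$. If $\rho<2C_1h$, then (12) still holds, because $\varepsilon$ is bounded below and $\|g\|_\infty\le CK$. Dividing by $\rho^{l-1}$ yields
$$
|\langle G,\chi_i\mathcal Lu\rangle|\le Cm_i\bigl((h/\rho)^{\alpha_1}\rho^{\alpha_2}+e_Z\bigr)\le Cm_i\bigl(h^\alpha+e_Z\bigr),
$$
since $h/\rho\le1$ and $\rho\le1$. Summing over $i$ bounds $|u(x_*)|$ and proves (7). The bound on $\sigma$ follows from (2). ∎

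## Appendix B. The lower bound

Write $D_j=-i\partial_j$ and $\langle\zeta\rangle=(1+\zeta^2)^{1/2}$, and put $a=1-1/l$ and $n=2\lfloor l/2\rfloor$. Fix $0<r<1/2$. Constants in this appendix may depend on $r$. On $\mathbb R^d$ consider
$$
\mathcal L_0=(r+V)E(D_2)+P(D_1),\qquad V=Bx\cdot\nabla, \tag{13}
$$
where $E(\zeta)=\langle\zeta\rangle^{l-1}$ for odd $l$ and $E(\zeta)=(1+i\zeta)\langle\zeta\rangle^{l-2}$ for even $l$. We use two choices of $B$ and $P$.

- *Model I*, for the exponent $\alpha_1$. Here $B=\operatorname{diag}(a,1,\dots,1)$, with $P(\zeta)=\zeta^{l-1}(1-i\zeta)$ for odd $l$ and $P(\zeta)=\zeta^l$ for even $l$.
- *Model II*, for the exponent $\alpha_2$. Here $B=I$ and $P=0$.

Both are differential operators of order $l$ with real coefficients. Put $m(\xi)=P(\xi_1)/E(\xi_2)$. In Model I,
$$
m(\xi)=\xi_1^n\langle\xi_2\rangle^{-n}-i\xi_1^l\gamma(\xi_2),\qquad \gamma(\zeta)=\zeta^{n+1-l}\langle\zeta\rangle^{-n}. \tag{14}
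$$
In particular $\operatorname{Re}m\ge0$. For $R\ge1$ we also have
$$
R^{l-1}\gamma(R\zeta)=\zeta^{1-l}+O(R^{-2}), \tag{15}
$$
with all derivatives, on compact subsets of $\{\zeta\ne0\}$. The value of $a$ is chosen so that $\xi_1^l\xi_2^{1-l}$ is invariant under the dilations $e^{\tau B}$.

We prove that $\mathcal L_0$ is stable however small $r$ is, transfer it to $M$, and then construct approximate null solutions. Stability rests on the following multiplier bound.

**Lemma 6.** *Let $\tilde\beta\in C_c^\infty(\mathbb R\setminus\{0\})$ and $c>0$. For $\lambda\ge1$,*
$$
\bigl\|\tilde\beta(\xi_2)\exp\bigl(-c\xi_1^n+i\lambda\xi_1^l\xi_2^{1-l}\bigr)\bigr\|_{\mathcal W}\le C\lambda^{1/2}.
$$

*Proof.* Insert a partition of unity $\sum_{j\in\mathbb Z}\beta_1(\lambda^{1/2}\xi_1/\xi_2-j)=1$ with $\beta_1\in C_c^\infty(\mathbb R)$. In the $j$th term put $y_j=j\lambda^{-1/2}$ and substitute $\xi_1=y_j\xi_2+\lambda^{-1/2}\zeta$. That term is then supported in a fixed compact set of the $(\zeta,\xi_2)$-plane, away from $\xi_2=0$. Its phase is
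$$
\sum_{b=0}^l\binom lb\lambda^{1-b/2}y_j^{l-b}\zeta^b\xi_2^{1-b}.
$$
The summands $b=0,1$ are linear and do not affect the Wiener norm. The others are $O(\langle y_j\rangle^l)$ in $C^2$, while $e^{-c\xi_1^n}$ is $O(e^{-c'|y_j|^n})$ in $C^2$. By (6), the term has norm at most $Ce^{-|y_j|}$. The sum over $j$ is at most $C\lambda^{1/2}$. ∎

**Lemma 7.** *Let $u\in C^\infty(\mathbb R^d)$ be bounded together with all its iterated derivatives along $V,\partial_1,\partial_2$. In both models, $\|u\|_\infty\le C\|\mathcal L_0u\|_\infty$.*

*Proof.* For $\tau\ge0$ define the multiplier
$$
\Gamma_\tau(\xi)=\frac1{E(\xi_2)}\exp\Bigl(-\int_0^\tau m(e^{\tau'B}\xi)\,d\tau'\Bigr).
$$
It depends only on $(\xi_1,\xi_2)$ and satisfies $|\Gamma_\tau|\le1$.

*Step 1: a representation formula.* Suppose first that $u\in C_c^\infty$, and put $w=E(D_2)u$, so that $\mathcal L_0u=(r+V+m(D))w$. We have
$$
\partial_\tau(w\circ e^{-\tau B})=-(Vw)\circ e^{-\tau B},\qquad m(e^{\tau B}D)(w\circ e^{-\tau B})=(m(D)w)\circ e^{-\tau B}.
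$$
The function $e^{-r\tau}\Gamma_\tau(D)(w\circ e^{-\tau B})$ equals $u$ at $\tau=0$ and is bounded by $Ce^{-r\tau}\|\hat w\|_{L^1}$. Integrating its $\tau$-derivative gives
$$
u=\int_0^\infty e^{-r\tau}\,\Gamma_\tau(D)\bigl[(\mathcal L_0u)\circ e^{-\tau B}\bigr]\,d\tau. \tag{16}
$$
In Model II, $\Gamma_\tau$ is a product of factors $(1\pm i\xi_2)^{-1}$, so $\Gamma_\tau(D)$ is convolution with a probability measure. In Model I, put $\theta=\min\{1,\tau\}$ and $W=\tau\theta^{-l/n}\ge1$ for $\tau>0$. We claim that
$$
\|\Gamma_\tau\|_{\mathcal W}\le C(1+\tau)W^{3/2}. \tag{17}
$$

*Step 2: dyadic pieces.* Choose $\beta_0\in C_c^\infty(-2,2)$ equal to one on $[-1,1]$, and put $\beta(\zeta)=\beta_0(\zeta)-\beta_0(2\zeta)$. Define the integer $j_0$ by $2^{j_0}\le e^{-\tau}<2^{j_0+1}$, and split $\Gamma_\tau$ using
$$
1=\beta_0(2^{-j_0}\xi_2)+\sum_{j>j_0}\beta(2^{-j}\xi_2).
$$
In the piece with index $j\ge j_0$, set $R=2^j$ and $R_+=\max\{1,R\}$. Replace $\xi_2$ by $R\xi_2$ and $\xi_1$ by $\theta^{-1/n}R^aR_+^{1/l}\xi_1$. By (14), the exponential becomes $\exp(-\xi_1^nI_1+i\xi_1^lI_2)$, where, with $S=e^{\tau'}R$,
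$$
I_1(\xi_2)=\theta^{-1}R_+^{n/l}\int_0^\tau S^{an}\langle S\xi_2\rangle^{-n}d\tau',\qquad I_2(\xi_2)=\theta^{-l/n}R_+\int_0^\tau S^{l-1}\gamma(S\xi_2)\,d\tau'.
$$
The estimates that follow are on the support of the rescaled cutoff.

Suppose $R\le1$. Both integrands are bounded in $C^2$, because $|\xi_2|\le2$ and either $S\le1$ or $|\xi_2|\ge1/2$. Since $e^\tau R>1/2$, there is also a subinterval of $[0,\tau]$ of length $\theta$ on which $1/(2e)\le S\le e$. Thus $I_1$ is bounded below. In this case put $I_3=I_2$.

Suppose $R>1$. Then $R^{n/l}S^{an}=e^{-n\tau'/l}S^n$, and $S^n\langle S\xi_2\rangle^{-n}$ is bounded below and bounded in $C^2$. Integrating over $[0,\theta]$ again bounds $I_1$ from below. By (15), we can write $I_2=RW\xi_2^{1-l}+I_3$ with $\|I_3\|_{C^2}\le CW/R$.

In both cases there is $c>0$, independent of $\tau$ and $R$, such that
$$
I_1\ge2c,\qquad \|I_1\|_{C^2}+\|I_3\|_{C^2}\le CW. \tag{18}
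$$

*Step 3: proof of (17).* The rescaled cutoff divided by $E(R\xi_2)$ is $O(R_+^{1-l})$ in $C^2$. For $R\le1$, (18) shows that the piece has $L^2$ norm $O(1)$ and $H^2$ norm $O(W^2)$. By (6), its Wiener norm is $O(W)$. There are $O(1+\tau)$ such pieces.

For $R>1$, the piece is the product of
$$
\frac{\beta(\xi_2)}{E(R\xi_2)}\exp\bigl(-\xi_1^n(I_1-c)+i\xi_1^lI_3\bigr)
$$
and the function of Lemma 6, with $\lambda=RW$ and $\tilde\beta=1$ on $\operatorname{supp}\beta$. By (6) and (18), the first factor has Wiener norm $O(R^{1-l}W)$. The piece therefore has norm $O(R^{3/2-l}W^{3/2})$. This is summable over dyadic $R>1$ because $l\ge2$, and (17) follows.

*Step 4: conclusion.* We have $W=\tau$ for $\tau\ge1$ and $W\le\tau^{-1/2}$ for $\tau\le1$. Hence (17) is integrable against $e^{-r\tau}d\tau$. In both models, (16) thus expresses $u(x)$ as the integral of $\mathcal L_0u$ against a measure of total variation at most $C$.

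For general $u$, apply (16) to $u_j=\chi(e^{-jB}x)u$, where $\chi\in C_c^\infty$ equals one near the origin. The functions $\mathcal L_0u_j$ are uniformly bounded and converge pointwise to $\mathcal L_0u$. By dominated convergence, (16) holds for $u$, which proves the lemma. ∎

We now place the model on $M$. Each $x\ne0$ can be written uniquely as $e^{\lambda B}\omega$, with $\lambda\in\mathbb R$ and $\omega\in\mathbb S^{d-1}$, and these are smooth polar coordinates. Identify the open unit ball $\Omega=\{\lambda<0\}\cup\{0\}$ with a relatively compact ball in a chart of $M$. Choose an increasing diffeomorphism $\mathfrak g:(-\infty,0)\to\mathbb R$ with $\mathfrak g(\lambda)=\lambda$ for $\lambda\le-1$ and $\mathfrak g(\lambda)=e^{-1/\lambda}$ near $0$. Then
$$
\Psi(e^{\lambda B}\omega)=e^{\mathfrak g(\lambda)B}\omega,\qquad \Psi(0)=0,
$$
defines a diffeomorphism $\Omega\to\mathbb R^d$ that is the identity near the origin.

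**Lemma 8.** *The pullback of $\mathcal L_0$ by $\Psi$, extended as multiplication by $r$ on $M\setminus\Omega$, is an operator $\mathcal L$ satisfying Assumptions 2 and 4.*

*Proof.* In polar coordinates,
$$
V=\partial_\lambda,\qquad \partial_j=e^{-B_{jj}\lambda}\bigl(A_j(\omega)\partial_\lambda+Y_j\bigr),
$$
where $A_j$ is smooth and $Y_j$ is a smooth vector field on the sphere. Pulling back replaces $\partial_\lambda$ by $(\mathfrak g')^{-1}\partial_\lambda$ and $e^{-B_{jj}\lambda}$ by $e^{-B_{jj}\mathfrak g}$. Both $(\mathfrak g')^{-1}$ and $e^{-B_{jj}\mathfrak g}$ vanish to infinite order at $\lambda=0$. The pullbacks of $V,\partial_1,\partial_2$ therefore extend by zero to smooth vector fields on $M$. Since $\mathcal L_0$ is a real polynomial in these fields with constant term $r$, Assumption 2 holds.

If $u\in C^\infty(M)$, then $u\circ\Psi^{-1}$ satisfies the hypothesis of Lemma 7, which bounds $u$ on $\Omega$. Outside $\Omega$ we have $u=\mathcal Lu/r$. Assumption 4 follows by density. ∎

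The next lemma gives functions of unit size whose residual concentrates at the origin. Put $\kappa_B=\frac12\operatorname{tr}B$, which equals $\kappa$ in Model I and $d/2$ in Model II.

**Lemma 9.** *There are real functions $u_T\in C^\infty(M)$, $T\ge0$, that converge uniformly as $T\to\infty$ to a function $u_\infty\not\equiv0$. They vanish outside $\Omega$ and satisfy, for every $N$ and $x\in\Omega$,*
$$
\|u_T\|_{H^s}\le Ce^{(t+1-\kappa_B+2r)T},\qquad |\mathcal Lu_T(x)|\le C_Ne^{2rT}\bigl(1+|e^{TB}\Psi(x)|\bigr)^{-N}. \tag{19}
$$

*Proof.* *Step 1: construction on $\mathbb R^d$.* Choose an even, nonnegative $\hat\psi\in C_c^\infty(\{1<|\xi_2|<2\})$ that is positive at $(0,\frac32,0,\dots,0)$. For $\tau\in\mathbb R$, define real Schwartz functions by
$$
\hat\psi_\tau(\xi)=\hat\psi(\xi)\exp\Bigl(\int_0^\tau m(e^{\tau'B}\xi)\,d\tau'\Bigr),\qquad \hat\varphi_\tau(\xi)=\frac{\hat\psi_\tau(\xi)}{E(e^\tau\xi_2)}.
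$$
In Model I, (14) and (15) show that on $\operatorname{supp}\hat\psi$, with all derivatives,
$$
m(e^{\tau B}\xi)=O(e^{a\tau})\quad(\tau\le0),\qquad m(e^{\tau B}\xi)=-i\xi_1^l\xi_2^{1-l}+O(e^{-a\tau})\quad(\tau\ge0).
$$
The main term is purely imaginary and the remainders are integrable. Each Schwartz seminorm of $\psi_\tau$ therefore grows at most polynomially in $\tau_+=\max\{\tau,0\}$. In Model II, $\psi_\tau=\psi$. In both cases,
$$
e^{-r\tau_+}\psi_\tau\quad\text{and}\quad e^{(l-1-r)\tau_+}\varphi_\tau\quad\text{are bounded in the Schwartz class.} \tag{20}
$$
Set
$$
u_T(x)=\int_{-\infty}^Te^{r\tau}\varphi_\tau(e^{\tau B}x)\,d\tau .
$$
The definitions give
$$
\mathcal L_0\bigl[e^{r\tau}\varphi_\tau\circ e^{\tau B}\bigr]=(r+V+m(D))\bigl[e^{r\tau}\psi_\tau\circ e^{\tau B}\bigr]=\partial_\tau\bigl[e^{r\tau}\psi_\tau\circ e^{\tau B}\bigr].
$$
Hence $\mathcal L_0u_T=e^{rT}\psi_T\circ e^{TB}$, and (20) gives the second bound in (19).

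Since $2r<l-1$, the functions $u_T$ converge uniformly. On $\{\xi_2\ne0\}$, the Fourier transform of the limit is the continuous function
$$
\frac1{E(\xi_2)}\int_{\mathbb R}e^{(r-2\kappa_B)\tau}\hat\psi_\tau(e^{-\tau B}\xi)\,d\tau.
$$
Because $m=0$ when $\xi_1=0$, the integral is positive at $\xi=(0,1,0,\dots,0)$. Thus $u_\infty\not\equiv0$.

*Step 2: transfer to $M$.* For $\varphi$ in a bounded subset of the Schwartz class, every derivative in $(\lambda,\omega)$ of $\varphi(e^{(\tau+\lambda)B}\omega)$, including the function itself, is at most
$$
C\min\{1,e^{-(\tau+\lambda)}\}\le Ce^{-r(\tau+\lambda)/2}.
$$
By (20), $u_T$ and each of its polar derivatives are $O(e^{-r\lambda/2})$, uniformly in $T$. Each derivative of $\mathfrak g$ is $O(\mathfrak g^2)$ near $\lambda=0$. It follows that $u_T\circ\Psi$ extends by zero to a smooth function on $M$, which we still call $u_T$. Outside any neighbourhood of the origin, its derivatives are bounded uniformly in $T$.

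Near the origin $\Psi$ is the identity, and the integral over $\tau\le0$ has bounded derivatives. For $\tau\ge0$,
$$
\|\varphi_\tau\circ e^{\tau B}\|_{H^s}\le e^{(s-\kappa_B)\tau}\|\varphi_\tau\|_{H^s}\le Ce^{(t+1-\kappa_B+r)\tau}.
$$
Multiplying by $e^{r\tau}$ and integrating over $[0,T]$ gives the first bound in (19). ∎

It remains to remove the residual at the collocation points.

*Proof of Theorem 2.* Choose $r<1/2$ with $2r\le\epsilon$. If $\alpha=\alpha_1$, use Model I and put $j=l$. Otherwise use Model II and put $j=l-1$. Let $\mathcal L$ be the operator of Lemma 8, and define $T$ by
$$
e^{(t+1)T}=q^{j-s}. \tag{21}
$$
Thus $e^{-T}=q^{t/(t+1)}$ in Model I and $e^{-T}=q$ in Model II. In both cases $q\le e^{-T}\le q^{1/2}$.

*Step 1: local corrections.* Let $\Omega_0$ be a small ball about the origin, on a neighbourhood of whose closure $\Psi$ is the identity. For $z\in Z$, choose $\chi_z\in C_c^\infty(B(z,q/2))$ equal to one near $z$, with derivatives of order $i$ bounded by $C_iq^{-i}$. Define
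$$
b_z=\begin{cases}(x_1-z_1)^l\chi_z,&z\in\Omega_0,\ \text{Model I},\\ (x_2-z_2)^{l-1}\chi_z,&z\in\Omega_0,\ \text{Model II},\\ \chi_z,&z\notin\Omega_0.\end{cases}
$$
By (13), the values $\mathcal Lb_z(z)$ in the three cases are $\pm l!$, $\pm r(l-1)!+O(|z|)$ and $r$. They are bounded away from zero if $\Omega_0$ is small. Since the $b_z$ have disjoint supports, the function
$$
w=u_T-\sum_{z\in Z}c_zb_z,\qquad c_z=\frac{\mathcal Lu_T(z)}{\mathcal Lb_z(z)},
$$
satisfies $\mathcal Lw=0$ on $Z$.

*Step 2: size of the corrections.* For $z\notin\Omega_0$, (19) gives $c_z=O(q^N)$ for every $N$. There are $O(q^{-d})$ such points, so their total contribution tends to zero in $H^s$.

For the other points, tile $\mathbb R^d$ by the boxes $e^{-TB}(\mathbf n+[0,1)^d)$, $\mathbf n\in\mathbb Z^d$. Their sides are at least $q$, so each contains at most $Ce^{-2\kappa_BT}q^{-d}$ points of $Z\cap\Omega_0$. Summing (19) over the boxes gives
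$$
q^d\sum_{z\in Z\cap\Omega_0}|c_z|^2\le Ce^{(4r-2\kappa_B)T}.
$$
Disjointness of the supports for integer Sobolev orders, followed by interpolation, now yields
$$
\Bigl\|\sum_{z\in Z\cap\Omega_0}c_zb_z\Bigr\|_{H^s}\le Cq^{j-s+d/2}\Bigl(\sum_{z\in Z\cap\Omega_0}|c_z|^2\Bigr)^{1/2}\le Cq^{j-s}e^{(2r-\kappa_B)T}.
$$
The maximum norm of this sum is at most $Cq^je^{2rT}\le Cq^{1-2r}$, which tends to zero.

*Step 3: conclusion.* By (19), (21) and Step 2,
$$
\|w\|_{H_k}\le Ce^{(t+1-\kappa_B+2r)T}\le Cq^{-\alpha-2r},
$$
because $e^{(t+1-\kappa_B)T}$ equals $q^{-\alpha_1}$ in Model I and $q^{-\alpha_2}$ in Model II. Moreover, $w\to u_\infty$ uniformly as $q\to0$, and this convergence is uniform in $Z$. After a change of sign if necessary, the continuous function $u_\infty$ is at least some $2c'>0$ on a nonempty open set $U$. For small $q$ we then have $w\ge c'$ on $U$, and $u=w/\|w\|_{H_k}$ has the required properties. ∎
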